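\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{{}^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Asymptotic normality of expectile regression with fixed effects:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Expectile regression with fixed effects (ERFE) fits one common slope and $n$
intercepts to a panel of $n$ subjects observed $m$ times. The main theorem of
Barry, Oualkacha and Charpentier states that the slope estimator is
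asymptotically normal around the true slope whenever $n,m\to\infty$. We show
that this is false as printed, even for independent Gaussian errors, and give
a short proof of a corrected statement. Under three added regularity
conditions, the estimator has the announced Gaussian limit around its own mean,
with no restriction on the relative size of $n$ and $m$. We give a necessary
and sufficient condition for the original centering to be valid. It holds for
exchangeable errors at any $n/m$, and for mixing errors with bounded densities
when $n/m\to0$, a rate that cannot be improved. The proof rests on an exact
weighted least squares identity and Lindeberg's theorem.
\end{abstract}

\section{Introduction}

A fixed-effects model gives each subject of a panel its own intercept, which
may be related to the regressors in any way. \citet{BOC21} combined this model
with the asymmetric least squares loss of \citet{NP87}. Their main result
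(Theorem~1 there) asserts that the resulting ERFE estimator satisfies
\begin{equation}\label{claim}
\sqrt{nm}\,(\widehat\beta_\tau-\beta_\tau)\xrightarrow{d}\mathcal N(0,\Omega)
\qquad\text{as } n,m\to\infty,
\end{equation}
for a sandwich matrix $\Omega$ recalled in Section~\ref{sec:asym}. Their
argument, modelled on \citet{K04}, approximates the criterion by a quadratic at
a fixed local parameter. It then uses the approximation at the minimizer, which
has $n$ coordinates each of order one. The terms lost in this step carry an
incidental parameter bias in the sense of \citet{NS48}, and \eqref{claim} can
fail. The printed statement therefore has no proof, and must be corrected before
it can be proved simply. Our remarks concern the arXiv text. We have not
examined the journal version \citep{BOC23}.

We know of no other argument for the ERFE estimator. For smooth likelihoods,
\citet{HN04} obtain a bias of order $1/m$ from a higher-order expansion. For
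quantile regression, \citet{KGM12} and \citet{GGV20} prove the analogue of
\eqref{claim} by empirical process methods, when $n^2(\log n)^3/m\to0$ and
$n(\log m)^2/m\to0$ respectively. The closest work is that of \citet{CW26} and
\citet{AHW26}, also on quantiles. They profile out the intercepts, expand the
mean of the profile score, and use a convexity argument to reach $n=o(m^3)$.

In this paper we use a property that the quantile loss lacks: all secant slopes
of the expectile score lie between two positive constants. As a result, an
increment of the profile score is \emph{exactly} a weighted within-subject
scatter matrix times the increment of the slope. This one identity gives
existence, uniqueness, the rate and the linear representation. We need no
quadratic approximation of the criterion, no convexity lemma, no uniform
consistency of the intercepts and no empirical process bound.

Several ingredients are borrowed. Mean-value linearization of an estimating
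equation is classical. Centering at a pseudo-true value that depends on $m$ is
familiar from \citet{HN04} and \citet{DJ15}, and \citet{GK14} treat the linear
within estimator with no growth condition. Fitting the intercepts at a
nonrandom slope, so that the remainders are independent across subjects, is a
key idea of \citet{GGV20}. For quantiles, \citet{CW26} and \citet{AHW26} observe
that the profile score is exactly unbiased in location-shift models.

Our contributions are: i.~a short proof of \eqref{claim} with
$\E\widehat\beta_\tau$ in place of $\beta_\tau$, for all $n,m\to\infty$, under
three added regularity conditions; ii.~a necessary and sufficient condition for
\eqref{claim} itself; iii.~primitive assumptions under which that condition
holds; iv.~counterexamples showing that the rate $n/m\to0$ is sharp and that no
such rate can replace any of the added conditions.

Section~\ref{sec:model} sets up the model and derives the identity.
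Section~\ref{sec:asym} states the limit theorems, Section~\ref{sec:ex} gives the
counterexamples, and Section~\ref{sec:concl} concludes. The proofs are in the
\textbf{Supplementary material} at the end.

\section{Models and Methods}\label{sec:model}

\subsection{Expectiles and secant weights}

Fix $\tau\in(0,1)$ and put
\[
\psi(t)=|\tau-\one(t\le0)|,\qquad \rho(t)=\psi(t)t^2,\qquad
g(t)=\tfrac12\rho'(t)=\psi(t)t,\qquad \kappa=\min(\tau,1-\tau).
\]
The function $g$ is an increasing bijection of $\mathbb R$. The
$\tau$-expectile of $Y$ is the root $\mu$ of $\E g(Y-\mu)=0$. For all real
$s,t$,
\begin{equation}\label{secant}
g(s)-g(t)=\omega(s,t)(s-t),\qquad
\omega(s,t)=\int_0^1\psi\big(t+h(s-t)\big)\,dh\in[\kappa,1].
\end{equation}

\subsection{ERFE model for panel data}

For $i\le n$ and $j\le m$, with $N=nm$, the model is
\[
y_{ij}=x_{ij}\tr\beta_\tau+\alpha_i+\eps_{ij},\qquad
u_{ij}=g(\eps_{ij}),\qquad \E u_{ij}=0 .
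\]
The ERFE estimator $\widehat\beta_\tau$ is the slope component of the minimizer
of $\sum_{i,j}\rho(y_{ij}-x_{ij}\tr\beta-\alpha_i)$ over
$(\alpha,\beta)\in\mathbb R^{n+p}$. As in the proofs of \citet{BOC21}, the
regressors are treated as nonrandom. The design and the error laws may depend
on $(n,m)$.

Let $w_{ij}=\E\psi(\eps_{ij})$ and
$x^*_{ij}=x_{ij}-\sum_k w_{ik}x_{ik}/\sum_k w_{ik}$, so that
$\sum_jw_{ij}x^*_{ij}=0$. Each subject contributes three sums with mean zero:
\[
U_i=\sum_j u_{ij},\qquad T_i=\sum_j x^*_{ij}u_{ij},\qquad
V_i=\sum_j x^*_{ij}\psi(\eps_{ij}).
\]

\subsection{An exact within transformation}\label{sec:exact}

For any weights $\omega_{ij}\in[\kappa,1]$, define
\[
\bar x_i(\omega)=\frac{\sum_j\omega_{ij}x^*_{ij}}{\sum_j\omega_{ij}},\qquad
H_i(\omega)=\sum_j\omega_{ij}x^*_{ij}\big(x^*_{ij}-\bar x_i(\omega)\big)\tr,
\qquad H(\omega)=\frac1N\sum_iH_i(\omega).
\]
Thus $H_i(\omega)$ is the weighted scatter matrix of subject $i$. It is
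symmetric, and
\begin{equation}\label{scatter}
z\tr H_i(\omega)z=\min_{t\in\mathbb R}\sum_j\omega_{ij}(x_{ij}\tr z-t)^2,
\qquad z\in\mathbb R^p .
\end{equation}

At the trial slope $\beta_\tau+b$, the residuals are
$e_{ij}(b)=\eps_{ij}-x_{ij}\tr b-a_i(b)$, where $a_i(b)$ is the unique number
for which $\sum_jg(e_{ij}(b))=0$. The profile score is
\[
S(b)=\frac1N\sum_iS_i(b),\qquad
S_i(b)=\sum_jx_{ij}\,g(e_{ij}(b))=\sum_jx^*_{ij}\,g(e_{ij}(b)).
\]
Since the criterion is convex and differentiable, $\beta_\tau+b$ is the slope
of a minimizer if and only if $S(b)=0$.

Take $b,c\in\mathbb R^p$ and the weights
$\omega_{ij}=\omega(e_{ij}(b),e_{ij}(c))$. The differences
$e_{ij}(b)-e_{ij}(c)$ equal $x^*_{ij}\tr(c-b)$ up to a term free of $j$. By
\eqref{secant}, their $\omega$-weighted sum over $j$ is zero. Hence
\begin{equation}\label{key}
e_{ij}(b)-e_{ij}(c)=\big(x^*_{ij}-\bar x_i(\omega)\big)\tr(c-b),
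\qquad S_i(b)-S_i(c)=H_i(\omega)(c-b),
\end{equation}
where the second identity is the first multiplied by $\omega_{ij}x^*_{ij}$ and
summed over $j$.

The same device gives the score at the true slope. Let $a_i=a_i(0)$, the sample
expectile of $\eps_{i1},\dots,\eps_{im}$, and let
$\omega^0_{ij}=\omega(\eps_{ij},\eps_{ij}-a_i)$. Then
$g(\eps_{ij}-a_i)=u_{ij}-\omega^0_{ij}a_i$, so
\begin{equation}\label{zero}
a_i=\frac{U_i}{\sum_j\omega^0_{ij}},\qquad
|a_i|\le\frac{|U_i|}{\kappa m},\qquad
S_i(0)=T_i-U_i\,\bar x_i(\omega^0).
\end{equation}

\section{Asymptotics}\label{sec:asym}

Limits are taken along an arbitrary sequence with $n,m\to\infty$. We first
center the estimator at its mean, and then ask when the mean can be replaced by
the true slope.

\subsection{Asymptotics around the mean}

Let $X$, $X^*$ and $u$ stack the $x_{ij}\tr$, $x^*_{ij}\tr$ and $u_{ij}$. Let
$Z$ be the $N\times n$ matrix of subject indicators, and put
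\[
W=\diag(w_{ij}),\quad \Sigma=\Var(u),\quad Q=[Z/\sqrt m,\ X/\sqrt N],\quad
D_0=Q\tr\Sigma Q,\quad D_1=Q\tr WQ .
\]
We use the following assumptions.

\medskip\noindent
\textbf{A1}. The vectors $(\eps_{i1},\dots,\eps_{im})$ are independent across
$i$, and $\E|\eps_{ij}|^{4+\nu}\le\Delta$ for some constants $\nu,\Delta>0$.

\smallskip\noindent
\textbf{A2}. The eigenvalues of $D_1$ are at least a constant $\lambda>0$, and
the lower right $p\times p$ block $[D_1^{-1}D_0D_1^{-1}]_{22}$ converges to a
matrix $\Omega$.

\smallskip\noindent
\textbf{A3}. $\norm{x_{ij}}\le M$ for a constant $M$.

\smallskip\noindent
\textbf{A4}. $\lim_{\delta\downarrow0}\limsup_{n,m}
N^{-1}\sum_{i,j}\Prob(|\eps_{ij}|\le\delta)=0$.

\smallskip\noindent
\textbf{A5}. $N^{-1}\sum_i\E\norm{V_i}\to0$.

\smallskip\noindent
\textbf{A6}. The variables $(U_i^2+\norm{T_i}^2)/m$ are uniformly integrable
over $i,n,m$.

\medskip
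Conditions \textbf{A1}--\textbf{A3} are the hypotheses of \citet{BOC21}. They
ask that $D_0$ and $D_1$, whose order $n+p$ grows, have positive definite
limits. Condition \textbf{A2} makes precise the part of this requirement that
we use. Conditions \textbf{A4}--\textbf{A6} are added here. Condition
\textbf{A4} excludes mass at the jump of $\psi$, but requires no density.
Condition \textbf{A5} is a law of large numbers within subjects, and
\textbf{A6} is a condition of Lindeberg type. These last two follow from
\textbf{A1} and \textbf{A3} when the errors are independent over $j$, or mixing
as in \textbf{B1} below.

The bias is governed by the average score at the true slope,
\[
B_{nm}=\frac1n\sum_i\E S_i(0)=\frac1n\sum_{i,j}x_{ij}\E g(\eps_{ij}-a_i).
\]

\begin{theorem}\label{main}
Under \textbf{A1}--\textbf{A6}, the ERFE estimator exists, is unique, and
satisfies
\[
\sqrt{nm}\,\big(\widehat\beta_\tau-\E\widehat\beta_\tau\big)
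\xrightarrow{d}\mathcal N(0,\Omega),
\]
whatever the relative size of $n$ and $m$. Moreover, \eqref{claim} holds if and
only if $\sqrt{n/m}\,B_{nm}\to0$.
\end{theorem}

The covariance has a $p\times p$ form. Put
\[
\widetilde D_0=N^{-1}X^*\tr\Sigma X^*=\Var\Big(N^{-1/2}\sum_iT_i\Big),\qquad
\widetilde D_1=N^{-1}X^*\tr WX^*=H(w).
\]
The next statement is a finite-sample version of Lemma~1 of \citet{BOC21}. We
prove it directly, by linear algebra alone.

\begin{lemma}\label{block}
If $D_1\succeq\lambda I$ with $\lambda>0$, then
$\widetilde D_1\succeq\lambda I$ and
$[D_1^{-1}D_0D_1^{-1}]_{22}=\widetilde D_1^{-1}\widetilde D_0\widetilde D_1^{-1}$.
\end{lemma}

\subsection{Asymptotics around the true slope}

To bound $B_{nm}$ in general we use two primitive conditions. Write
$\theta=\nu/(4+\nu)$. Let $\chi(k)$ be the supremum of
$|\Prob(F\cap F')-\Prob(F)\Prob(F')|$ over $n,m,i,j$ and over the events
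$F\in\sigma(\eps_{il}:l\le j)$ and $F'\in\sigma(\eps_{il}:l\ge j+k)$.

\medskip\noindent
\textbf{B1}. $\sum_{k\ge0}(k+1)\chi(k)^\theta<\infty$.

\smallskip\noindent
\textbf{B2}. $\Prob(|\eps_{ij}|\le s)\le Ls$ for a constant $L$ and all $s>0$.

\medskip
Condition \textbf{B1} is strong mixing at a polynomial rate, without
stationarity. Condition \textbf{B2} holds if the errors have densities that are
uniformly bounded near zero.

\begin{theorem}\label{centered}
Assume \textbf{A1}--\textbf{A3}.
\begin{enumerate}
\item[(a)] If $\tau=1/2$, or if the errors of each subject are exchangeable,
then $B_{nm}=0$. Under \textbf{A4}--\textbf{A6}, \eqref{claim} then holds for
all $n,m\to\infty$.
\item[(b)] \textbf{B1} implies \textbf{A5} and \textbf{A6}, and \textbf{B2}
implies \textbf{A4}. Together they imply $B_{nm}=O(1)$, so that \eqref{claim}
holds whenever $n/m\to0$.
\end{enumerate}
\end{theorem}

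In particular, the original theorem is true, with no rate restriction, for
independent errors drawn from one fixed law with no atom at zero.

\section{Counterexamples}\label{sec:ex}

\subsection{Design}

Let $\tau\ne1/2$, $p=1$, $m$ even and $x_{ij}=(-1)^j$. Let $\sigma_i$ be
independent fair signs, independent of all other draws. In the last two
examples we specify $u_{ij}$ and set $\eps_{ij}=g^{-1}(u_{ij})$.

\medskip\noindent
\textbf{E1} (Gaussian location-scale model). Let $y_{ij}=(2+x_{ij})\xi_{ij}$,
where the $\xi_{ij}$ are independent $\mathcal N(0,1)$ variables with
$\tau$-expectile $\mu$. Thus $\beta_\tau=\mu$, $\alpha_i=2\mu$ and
$\eps_{ij}=(2+x_{ij})(\xi_{ij}-\mu)$.

\smallskip\noindent
\textbf{E2} (an atom). The errors are independent. For odd $j$ they equal
$1,-1$ with probabilities $1-\tau,\tau$. For even $j$ they equal $1,0,-2$ with
probabilities $1-\tau,\tau/2,\tau/2$.

\smallskip\noindent
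\textbf{E3} (a latent type). Let $u_{ij}=\sigma_ix_{ij}\xi_{ij}$, where the
$\xi_{ij}$ are independent and equal $2,-1/2$ with probabilities $1/5,4/5$.

\smallskip\noindent
\textbf{E4} (rare subjects). Draw the $u_{ij}$ as independent fair signs. Then,
independently for each $i$ and with probability $1/m$, replace the whole vector
$(u_{ij})_j$ by $(\sigma_ix_{ij})_j$.

\subsection{Results}

\begin{theorem}\label{false}
All four examples satisfy \textbf{A1}--\textbf{A3}. The entries of $D_0$ and
$D_1$ converge, and their eigenvalues stay in a compact subset of $(0,\infty)$.
\begin{enumerate}
\item[(a)] \textbf{E1} satisfies \textbf{B1} and \textbf{B2}, and \eqref{claim}
holds if and only if $n/m\to0$.
\item[(b)] \textbf{E2} satisfies \textbf{A5} and \textbf{A6}, but
$\sqrt{nm}\,|\widehat\beta_\tau-\beta_\tau|\to\infty$ in probability for all
$n,m\to\infty$.
\item[(c)] \textbf{E3} satisfies \textbf{A4} and \textbf{A6}, and \textbf{E4}
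satisfies \textbf{A4} and \textbf{A5}. In both, if $n/m\to0$, then
$\sqrt{nm}(\widehat\beta_\tau-\beta_\tau)$ has a normal limit whose variance is
not $\Omega$.
\end{enumerate}
\end{theorem}

Part (a) refutes the printed theorem at $n=m$, in a model of the type simulated
by \citet{BOC21}. Part (b) is a panel counterpart of the finding of
\citet{HK16} that an atom at the expectile makes the limit of the sample
expectile non-normal.

\section{Conclusion}\label{sec:concl}

The ERFE profile score obeys an exact within identity, and this reduces the
limit theory to a variance bound for a sum of independent vectors. Under
\textbf{A1}--\textbf{A6}, the rate, the normality and the covariance announced
by \citet{BOC21} are correct for all $n,m\to\infty$. The centering is correct
exactly when $\sqrt{n/m}\,B_{nm}\to0$. Under heteroscedasticity this can
require many more periods than subjects.

We have treated a single expectile. The estimator that shares its intercepts
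across several expectiles, and the estimation of $\Omega$, are not covered. The
method needs secant slopes bounded away from zero and infinity, so it does not
apply to quantile regression.

\appendix
\section*{Supplementary material}
\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]\mbox{}

\noindent\textbf{Part 1: two roots.}
By \eqref{scatter}, Lemma~\ref{block} and $\kappa w_{ij}\le\omega_{ij}\le1$,
all weights satisfy
\begin{equation}\label{bounds}
\norm{H_i(\omega)}\le M^2m,\qquad
\kappa\lambda I\preceq H(\omega)\preceq M^2I .
\end{equation}
By \eqref{key}, the maps $b\mapsto b+S(b)/M^2$ and $b\mapsto b+\E S(b)/M^2$ are
therefore contractions. So $S$ has a unique root
$\widehat b=\widehat\beta_\tau-\beta_\tau$, and $\E S$ has a unique, nonrandom
root $b^\circ$. Taking expectations in \eqref{key} for the pair $(0,b^\circ)$
gives $B_{nm}/m=\E[H(\omega)]\,b^\circ$, whence
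\begin{equation}\label{size}
\kappa\lambda\norm{b^\circ}\le\norm{B_{nm}}/m\le M^2\norm{b^\circ}.
\end{equation}

\noindent\textbf{Part 2: the weights.}
Suppose that each $\omega_{ij}$ is the secant weight of two points within
distance $r_i$ of $\eps_{ij}$, where the $r_i$ are any random variables with
$n^{-1}\sum_i\E r_i\to0$. We claim that
\begin{equation}\label{weights}
\frac1n\sum_i\E\norm{\bar x_i(\omega)}\to0,\qquad
H(\omega)-\widetilde D_1\xrightarrow{p}0 .
\end{equation}
Since $\psi$ is constant on each side of zero, for every $\delta>0$,
\[
|\omega_{ij}-\psi(\eps_{ij})|\le\one(|\eps_{ij}|\le r_i)
\le\one(|\eps_{ij}|\le\delta)+r_i/\delta .
\]
By \textbf{A4}, the average
$\eta=N^{-1}\sum_{i,j}|\omega_{ij}-\psi(\eps_{ij})|$ thus has $\E\eta\to0$. As
$\norm{x^*_{ij}}\le2M$,
\begin{gather*}
\frac\kappa n\sum_i\norm{\bar x_i(\omega)}\le\frac1N\sum_i\norm{V_i}+2M\eta,\\
\Big\lVert H(\omega)-\frac1N\sum_{i,j}\psi(\eps_{ij})x^*_{ij}x^*_{ij}\tr\Big\rVert
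\le4M^2\eta+\frac{2M}n\sum_i\norm{\bar x_i(\omega)} .
\end{gather*}
The first line and \textbf{A5} give the first claim. The matrix subtracted in
the second line has mean $\widetilde D_1$ and is an average of $n$ independent
bounded matrices. Chebyshev's inequality gives the second claim.

\smallskip\noindent\textbf{Part 3: the score.}
By \eqref{zero} and \textbf{A6}, $\max_i\E|a_i|\to0$, so \eqref{weights} applies
to $\omega^0$ with $r_i=|a_i|$. Put $R_i=S_i(0)-T_i=-U_i\bar x_i(\omega^0)$.
Since $\norm{\bar x_i(\omega^0)}\le2M$, for every $K>0$,
\[
\frac1N\sum_i\E\norm{R_i}^2\le\frac{2MK}n\sum_i\E\norm{\bar x_i(\omega^0)}
+4M^2\max_i\E\Big[\frac{U_i^2}m\one(U_i^2>Km)\Big].
\]
Letting $n,m\to\infty$ and then $K\to\infty$ shows that
$\sum_i\E\norm{R_i}^2=o(N)$. Hence $B_{nm}=n^{-1}\sum_i\E R_i=o(\sqrt m)$, and
$b^\circ=o(m^{-1/2})$ by \eqref{size}.

Now put $R_i^\circ=S_i(b^\circ)-T_i$. By \eqref{key} and \eqref{bounds},
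$\norm{R_i^\circ-R_i}\le M^2m\norm{b^\circ}=o(\sqrt m)$. The $R_i^\circ$ are
independent, and their sum has mean zero by the choice of $b^\circ$. With
$G=N^{-1/2}\sum_iT_i$, it follows that
\begin{equation}\label{score}
\E\norm{\sqrt N\,S(b^\circ)-G}^2
=\frac1N\sum_i\E\norm{R_i^\circ-\E R_i^\circ}^2
\le\frac1N\sum_i\E\norm{R_i^\circ}^2\to0 .
\end{equation}

\noindent\textbf{Part 4: the limit.}
For the pair $(b^\circ,\widehat b)$, identity \eqref{key} reads
\[
\sqrt N(\widehat b-b^\circ)=H(\omega)^{-1}\sqrt N\,S(b^\circ).
\]
This is bounded in $L^2$ by \eqref{bounds}, \eqref{score} and \textbf{A6}. In
particular $\E\norm{\widehat b}\to0$. The first identity in \eqref{key} gives
$|e_{ij}(b)-\eps_{ij}|\le|a_i|+2M\norm b$ for all $b$. So \eqref{weights}
applies to the present weights, with
$r_i=|a_i|+2M(\norm{\widehat b}+\norm{b^\circ})$, and
\[
\sqrt N(\widehat b-b^\circ)-\widetilde D_1^{-1}G\xrightarrow{p}0 .
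\]
The left side is bounded in $L^2$, so its mean
$\sqrt N(\E\widehat b-b^\circ)$ also tends to zero.

Finally, $\widetilde D_1^{-1}G$ is a sum of $n$ independent centered vectors,
and its covariance tends to $\Omega$ by Lemma~\ref{block}. Lindeberg's condition
holds because $\norm{\widetilde D_1^{-1}}\le1/\lambda$ and, by \textbf{A6},
$N^{-1}\sum_i\E[\norm{T_i}^2\one(\norm{T_i}^2>\delta N)]\to0$ for each
$\delta>0$. Hence both $\sqrt N(\widehat b-b^\circ)$ and
$\sqrt N(\widehat b-\E\widehat b)$ converge to $\mathcal N(0,\Omega)$. Since
$b^\circ$ is nonrandom, $\sqrt N\,\widehat b$ has the same limit if and only if
$\sqrt N\,b^\circ\to0$. By \eqref{size}, this means $\sqrt{n/m}\,B_{nm}\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{block}}]
By \eqref{scatter}, $z\tr\widetilde D_1z$ is the minimum of $d\tr D_1d$ over
the vectors $d\in\mathbb R^{n+p}$ whose last $p$ coordinates equal $z$. It is
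therefore at least $\lambda\norm z^2$.

Next let $d=D_1^{-1}Q\tr u$, with last $p$ coordinates $z$. The vector $u-WQd$
is orthogonal to the columns of $Q$, hence to those of $X^*$. Since
$X^*\tr WZ=0$, this says that $X^*\tr u=\sqrt N\,\widetilde D_1z$. The two sides
of the asserted identity are thus both equal to $\Var(z)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{centered}}]
The statements about \eqref{claim} follow from the others by
Theorem~\ref{main}.

\smallskip\noindent\textbf{Part (a).}
If $\tau=1/2$, then $g$ is linear and $a_i$ is the sample mean of centered
errors. If the errors are exchangeable, the $m$ variables $g(\eps_{ij}-a_i)$
have the same law and sum to zero. In both cases $\E g(\eps_{ij}-a_i)=0$.

\smallskip\noindent\textbf{Part (b).}
Clearly \textbf{B2} implies \textbf{A4}. Below, $C$ denotes constants free of
$i,n,m$. We use the inequality of \citet{D68}: if $\xi$ and $\xi'$ are
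measurable with respect to two $\sigma$-fields with strong mixing coefficient
at most $\chi$, and $1/r+1/r'<1$, then
\[
|\Cov(\xi,\xi')|\le12\,\chi^{1-1/r-1/r'}\norm\xi_{L^r}\norm{\xi'}_{L^{r'}} .
\]
We always take $1/r+1/r'=4/(4+\nu)=1-\theta$.

We begin with a standard fourth moment count \citep[see][]{DL99}. Let $\xi_j$
be a centered function of $\eps_{ij}$, bounded in $L^{4+\nu}$. Then
$\sum_{j,l}|\E\xi_j\xi_l|\le Cm$. If the largest gap between consecutive
indices of $j_1\le\dots\le j_4$ is $k$, splitting the product at that gap gives
\[
|\E\xi_{j_1}\xi_{j_2}\xi_{j_3}\xi_{j_4}|\le
C\chi(k)^\theta+|\E\xi_{j_1}\xi_{j_2}|\,|\E\xi_{j_3}\xi_{j_4}| .
\]
There are at most $3m(k+1)^2\le3m^2(k+1)$ such quadruples, so
$\E(\sum_j\xi_j)^4\le Cm^2$ by \textbf{B1}. Apply this to $U_i$ and to the
coordinates of $T_i$ and $V_i=\sum_jx^*_{ij}(\psi(\eps_{ij})-w_{ij})$. With
\eqref{zero}, we get
\begin{equation}\label{fourth}
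\E U_i^4+\E\norm{T_i}^4+\E\norm{V_i}^4\le Cm^2,\qquad \E a_i^4\le Cm^{-2}.
\end{equation}
This proves \textbf{A5} and \textbf{A6}.

To bound the bias, put $V_i(s)=\sum_jx^*_{ij}\psi(\eps_{ij}-s)$,
$v_i(s)=\E V_i(s)$ and $Y_i(s)=V_i(s)-V_i-v_i(s)$. Since $g$ is a primitive of
$\psi$,
\begin{equation}\label{integral}
S_i(0)=T_i-\int_0^{a_i}V_i(s)\,ds .
\end{equation}
We have $v_i(0)=0$ and
$|\psi(\eps_{ij}-s)-\psi(\eps_{ij})|\le\one(|\eps_{ij}|\le|s|)$. So \textbf{B2}
and Davydov's inequality with $r=r'$ give
\[
\norm{v_i(s)}\le Cm|s|,\qquad \E\norm{Y_i(s)}^2\le Cm|s|^{1-\theta},\qquad
\norm{Y_i(s)}\le4Mm .
\]
Use the Cauchy--Schwarz inequality if $|a_i|\le\delta$, and the last bound
otherwise:
\[
\Big\lVert\int_0^{a_i}Y_i(s)\,ds\Big\rVert\le
(ma_i^2)^{1/2}\Big(\int_{-\delta}^{\delta}\frac{\norm{Y_i(s)}^2}{m|s|}\,ds\Big)^{1/2}
+\frac{4Mm\,a_i^4}{\delta^3}.
\]
By Cauchy--Schwarz again and \eqref{fourth}, the expectation is at most
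$C\delta^{(1-\theta)/2}+C/(m\delta^3)$. This tends to zero for
$\delta=m^{-1/4}$. Therefore
\begin{equation}\label{bias}
B_{nm}=-\frac1n\sum_i\E\Big[a_iV_i+\int_0^{a_i}v_i(s)\,ds\Big]+o(1).
\end{equation}
Each expectation has norm at most $\E\norm{a_iV_i}+Cm\E a_i^2$, which is
bounded by \eqref{fourth}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{false}}]
In each example $\E u_{ij}=0$, and $\Prob(\eps_{ij}>0)$ does not depend on
$i,j$. So $w_{ij}$ is a constant $w$ and $x^*_{ij}=x_{ij}$. The columns of $Q$
are orthonormal, so $D_1=wI$. In \textbf{E1}--\textbf{E3}, $\Sigma$ is
diagonal, with positive entries that depend only on the parity of $j$. In
\textbf{E4}, $D_0=\diag\big((1-1/m)I_n,\,2-1/m\big)$. This proves the opening
assertions. The subjects are identically distributed, and we drop the index $i$
where convenient. Write $t_\pm=\max(\pm t,0)$.

\smallskip\noindent\textbf{Part (a).}
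The errors are independent with bounded densities, so \textbf{B1}, \textbf{B2}
and \eqref{bias} hold. Let $\zeta=\xi_{11}-\mu$. Since
$\psi(t)=1-\tau+(2\tau-1)\one(t>0)$,
\[
\frac{v(s)}{2\tau-1}=\frac m2\big[\Prob(\zeta>s/3)-\Prob(\zeta>s)\big].
\]
This has the sign of $s$, so $(2\tau-1)^{-1}\int_0^av(s)\,ds\ge0$.

Next, $aV=(UV/m)/\bar\omega$, where
$\bar\omega=m^{-1}\sum_j\omega^0_j\in[\kappa,1]$. We have $\bar\omega\to w$ in
probability, by the law of large numbers and the bound on $\eta$ in the proof
of Theorem~\ref{main}. Also $UV/m$ is bounded in $L^2$ by \eqref{fourth}. Hence
$\E[aV]=\E[UV]/(mw)+o(1)$. By independence and $\E g(\zeta)_+=\E g(\zeta)_-$,
\[
\E[UV]=\sum_jx_j(2+x_j)\E[\psi(\zeta)g(\zeta)]=m(2\tau-1)\E g(\zeta)_+ .
\]
Now \eqref{bias} gives $\liminf B_{nm}/(1-2\tau)\ge\E g(\zeta)_+/w>0$. As
$B_{nm}$ is also bounded, $\sqrt{n/m}\,B_{nm}\to0$ if and only if $n/m\to0$.
Apply Theorem~\ref{main}.

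\smallskip\noindent\textbf{Part (b).}
Independence gives \textbf{B1}, hence \eqref{fourth}, \textbf{A5} and
\textbf{A6}. Let $J$ be the number of zero errors of the subject. The difference
$V(s)-V-(2\tau-1)J\one(s<0)$ vanishes for $|s|<1$ and never exceeds $m$ in
absolute value. Its integral from $0$ to $a$ is thus at most $ma^2$ in absolute
value. By the identity \eqref{integral} and by \eqref{fourth},
\[
B_{nm}=(2\tau-1)\E[Ja_-]+O(1).
\]
By \eqref{zero}, $Ja_-/\sqrt m\ge(J/m)(U/\sqrt m)_-$. Here $J/m\to\tau/4$ in
probability, and $U/\sqrt m$ has a nondegenerate centered normal limit. Fatou's
lemma gives $|B_{nm}|\ge c\sqrt m$ for some $c>0$ and all large $m$. The score
$S(0)$ has mean $B_{nm}/m$ and, by \eqref{zero}, variance $O(1/N)$. Finally
$S(0)=H(\omega)\widehat b$ with $0<H(\omega)\le1$, by \eqref{key} and
\eqref{bounds}, which do not use \textbf{A4}. Thus
$\sqrt N|\widehat b|\ge c\sqrt n-O_p(1)$.

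\smallskip\noindent\textbf{Part (c).}
In both examples $w=1/2$. The errors are bounded away from zero, so \textbf{B2}
and \textbf{A4} hold.

In \textbf{E3}, $\Sigma=I$ and $\Omega=4$. Condition on the signs $\sigma_i$.
The errors become independent with expectile zero, and the bounds on $U_i$ and
$T_i$ in \eqref{fourth} hold uniformly in the signs. This gives \textbf{A6}.
The conditional weights are $(1+\ell\sigma_ix_{ij})/2$, where
$\ell=3(1-2\tau)/5\ne0$. In the conditional model, therefore,
$D_1\succeq\kappa I$ and
\[
x^*_{ij}=x_{ij}-\ell\sigma_i,\qquad \widetilde D_1=(1-\ell^2)/2,\qquad
\widetilde D_0=1+\ell^2 .
\]
For every sequence of signs, Theorem~\ref{centered}(b) gives a centered normal
limit with variance $4(1+\ell^2)/(1-\ell^2)^2>4$. By bounded convergence this
is also the unconditional limit.

In \textbf{E4}, $\Omega=8$, and $\E|V_i|\le1+\sqrt m$ gives \textbf{A5}. With
probability at least $1-n/m$, no subject is replaced. The estimator thus has
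the same limit as for independent signs, which is $\mathcal N(0,4)$ by
Theorem~\ref{centered}(b).
\end{proof}

\end{document}
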